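\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ec}{\varepsilon_{\mathrm{crit}}}
\newcommand{\Dub}{\Delta^{\mathrm{ub}}}
\newcommand{\vm}{\varpi_{\mathrm m}}
\newcommand{\om}{\omega_{\mathrm m}}
\newcommand{\gu}{\gamma_{\uparrow}}
\newcommand{\gd}{\gamma_{\downarrow}}
\newcommand{\gdd}{\gamma_{\downdownarrows}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}

\title{Sharp Convergence Rates for a Derivative-Free Multiobjective
Trust Region Method on Smooth Nonconvex Problems}
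\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berkemeier and Peitz proved that the Pareto criticality measure tends to zero
along the iterates of their trust region method with fully linear surrogates.
For nonconvex problems, the known complexity bounds for methods of this type
are of order $\eps^{-2}$. We show that the method, run with its strict
acceptance test, is faster on smoother problems, although its models are only
accurate to first order. For objectives with $p$ derivatives on a polytope in
$\R^n$, $n\ge2$, at most $O(\eps^{-1-(n-1)/(p-1)})$ iterates of the entire run
fail to be $\eps$-critical, whatever the number of objectives. This order is
attained for every $p>n$, and for $p\le n$ the exponent $2$ is optimal. For
infinitely differentiable objectives, every power larger than one of the
criticality measure is therefore summable. The objectives need not be convex
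or satisfy a Kurdyka--\L ojasiewicz inequality. If only the largest objective
is tested for descent, order $\eps^{-2}$ iterations can be needed even for a
convex quadratic problem. The main tool is a Sard-type theorem that bounds
chains of nearly critical values in the Pareto order.
\end{abstract}

\noindent\textbf{Keywords:} multiobjective optimization; trust region methods;
derivative-free optimization; worst-case complexity; Sard's theorem

\section{Introduction}

Many design tasks involve several conflicting criteria and thus lead to
\emph{multiobjective optimization problems}. When a criterion is the output of
a simulation, its values are costly and its gradient is usually unavailable.
One then wants to reach a nearly \emph{Pareto critical} point in few
iterations, using surrogate models that are built from few samples.

Berkemeier and Peitz \cite{BP} designed a trust region method for this purpose,
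building on \cite{CSV,TE}. It accepts any \emph{fully linear} surrogates, among
them radial basis function models that need $O(n)$ samples in $n$ variables.
Their main theorem states that $\varpi(x_t)\to0$, where $x_t$ are the iterates
and $\varpi$ is the usual criticality measure, capped at one. Equivalently,
\[
  N(\eps):=\#\{t:\varpi(x_t)>\eps\}
\]
is finite for every $\eps>0$. The number $N(\eps)$ bounds the index of the
first $\eps$-critical iterate, and it also counts all later returns above the
level $\eps$. We determine its worst-case growth. The closest earlier results
are the following.
\begin{itemize}
\item An $\eps$-critical point of a nonconvex problem is found in
$O(\eps^{-2})$ iterations by multiobjective trust region and gradient methods
\cite{GYY,FVV}. The same order holds for scalar methods with fully linear
models \cite{GJV}, also under convex constraints \cite{HR}. Recent work
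\cite{CSS} improves the dependence on $n$ and keeps the exponent $2$.
\item Faster multiobjective rates are known under convexity or a
Polyak--\L ojasiewicz condition \cite{FVV,TFY}, or with models of higher order
\cite{CDM}. In particular, cubic regularization has a derivative-free version
with complexity $O(\eps^{-3/2})$ \cite{GGM}.
\item The lower bounds of order $\eps^{-2}$ in \cite{CGT,PTJ} use unbounded
iterates or a dimension that grows as $\eps\to0$.
\item For one semialgebraic or definable objective, bounded gradient
trajectories have finite length \cite{Kur}, which yields faster rates for the
gradient method \cite{Josz}. Such length bounds fail for general smooth
functions.
\end{itemize}

We analyze the method of \cite{BP} with the \emph{strict} acceptance test
proposed there, which asks for descent in every objective. Suppose that $n\ge2$,
that the objectives have smoothness $p\ge2$, and that the feasible set is a
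polytope, or is $\R^n$ and the iterates are bounded. The case $p=2$ is the
Lipschitz gradient assumption of \cite{BP}. We prove
\begin{equation}\label{eq:intro}
  N(\eps)=O\bigl(\eps^{-\min\{2,\;1+\frac{n-1}{p-1}\}}\bigr).
\end{equation}
The exponent is below $2$ for $p>n$, is below $3/2$ for $p>2n-1$, and tends to
$1$ as $p\to\infty$. The method does not need to know $p$. We show that
\eqref{eq:intro} is attained up to a constant factor for $p\neq n$, and up to
logarithms for $p=n$. On curved semialgebraic feasible sets we obtain an
exponent that tends to $3/2$. The constants depend on $n$ and are not explicit.
Sharpness refers to this method; algorithms that build models of high order can
have smaller exponents \cite{CDM}.

The idea is that a slow run produces many nearly critical values, each
dominated by the next. For one objective without constraints, the number of
such values is limited by Yomdin's quantitative Sard theorem \cite{Yom}, and we
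follow his reduction to Taylor polynomials on small cubes. Sard theorems have
also been applied to Pareto optimization \cite{BDDR}. But for two or more
objectives a bound on the measure of the critical values does not help us,
because a null set can contain a whole increasing curve. We therefore prove a
bound on chains in the Pareto order.

Section~\ref{sec:crit} fixes the problem and Section~\ref{sec:alg} recalls the
algorithm. Section~\ref{sec:chains} contains the bound on chains, from which
the rates are derived in Section~\ref{sec:conv}. Matching examples follow in
Section~\ref{sec:ex}, and Section~\ref{sec:concl} lists some open questions.

\section{Pareto Criticality}\label{sec:crit}

We wish to minimize $f=(f_1,\dots,f_k)$ over $\X\subseteq\R^n$, where $n\ge2$
and $k\ge1$. Inequalities between vectors are meant componentwise, and
$\mathbf 1=(1,\dots,1)$. As in \cite{BP}, $\norm\cdot$ is the maximum norm.
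Gradients are measured in the dual norm $\norm\cdot_1$. The letters $c$ and $C$
denote positive constants that may change from line to line.

\begin{assumption}\label{as:f}
The set $\X$ equals $\R^n$ or is compact and convex. Each $f_\ell$ is
continuously differentiable near $\X$, and its gradient is $L$-Lipschitz on
$\X$. The function $\Phi=\max_\ell f_\ell$ is bounded below on $\X$.
\end{assumption}

For $x\in\X$ and $r>0$ put
\[
  \omega_r(x)=\max_{x+d\in\X,\ \norm d\le r}\ \min_\ell\,
  \bigl(-\ip{\nabla f_\ell(x)}{d}\bigr),\qquad
  \omega=\omega_1,\qquad \varpi=\min\{\omega,1\}.
\]
The point $x$ is Pareto critical if and only if $\omega(x)=0$. The measure
$\omega$ of another map $P$ on another set $Y$ is written $\omega^{P,Y}$.

The function $\omega$ is Lipschitz on $\X$ with some constant $L_\omega$
\cite{BP}. For $\X=\R^n$ we can take $L_\omega=L$. For compact $\X$ let
$G=\max_{\ell,x}\norm{\nabla f_\ell(x)}_1$ and $\eta=\norm{x-x'}$. If $d$ is
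admissible for $\omega(x')$, then $(d+x'-x)/(1+\eta)$ is admissible for
$\omega(x)$. Hence $(1+\eta)\omega(x)\ge\omega(x')-(L+G)\eta$, and
$\omega\le G$ gives $L_\omega=L+2G$.

\section{Surrogate Models and the Algorithm}\label{sec:alg}

Iteration $t$ uses a radius $\Delta_t\le\Dub$ and models $m_1,\dots,m_k$ on the
trust region $B(x_t;\Delta_t)$, where
$B(x;\Delta)=\{x'\in\X:\norm{x'-x}\le\Delta\}$. We write $\om$ and $\vm$ for
the criticality measures of the current models at $x_t$, and
$\Phi_{\mathrm m}=\max_\ell m_\ell$. Models are called \emph{certified} if the
model-improvement procedure has established that they are fully linear.

\begin{assumption}\label{as:m}
There are constants $\kappa$ and $M_0$ as follows. Models that are certified on
$B(x;\Delta')$ satisfy, for all $\ell$ and all $\Delta\in[\Delta',\Dub]$,
\[
  |f_\ell-m_\ell|\le\kappa\Delta^2,\qquad
  \norm{\nabla f_\ell-\nabla m_\ell}_1\le\kappa\Delta
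  \qquad\text{on }B(x;\Delta),
\]
and they count as certified on $B(x;\Delta)$. Any models become certified after
at most $M_0$ improvement steps.
\end{assumption}

This holds for the fully linear classes used in \cite{BP}; the passage to
larger radii is \cite[Lemma~10.25]{CSVbook}. For certified models it gives
\begin{equation}\label{eq:acc}
  |\varpi(x_t)-\vm|\le\kappa\Delta_t .
\end{equation}

A trial point $x_t^+\in B(x_t;\Delta_t)$ is judged by one of the two ratios
\[
  \rho_t=\frac{\Phi(x_t)-\Phi(x_t^+)}{\Phi_{\mathrm m}(x_t)-\Phi_{\mathrm m}(x_t^+)}
  \quad\text{(\emph{max test})},\qquad
  \rho_t=\min_\ell\frac{f_\ell(x_t)-f_\ell(x_t^+)}{m_\ell(x_t)-m_\ell(x_t^+)}
  \quad\text{(\emph{strict test})}.
\]
We call the denominators that occur in the chosen test the \emph{predicted
decreases}.

\begin{assumption}\label{as:s}
There are $\kappa_{\mathrm{sd}}\in(0,1)$ and $H\ge1$ such that every predicted
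decrease is at least $\kappa_{\mathrm{sd}}\vm\min\{\vm/H,\Delta_t\}$.
\end{assumption}

For models with uniformly bounded Hessians, the Pareto--Cauchy step meets this
requirement for the max test, and the strict modified Pareto--Cauchy step meets
it for the strict test \cite[Section~5]{BP}.

\begin{algorithm}[{\cite[Algorithm~1]{BP}}]\label{alg}
Fix $\ec>0$, $\mu>\beta>0$, $\alpha\in(0,1)$, $0\le\nu_+\le\nu_{++}<1$ with
$\nu_{++}>0$, and $0<\gdd\le\gd<1<\gu$. Start from $x_0\in\X$ and
$\Delta_0^*\in(0,\Dub]$. For $t=0,1,\dots$ do the following.
\begin{enumerate}
\item Set $\Delta_t=\Delta_t^*$. If iteration $t-1$ was model-improving, apply
at least one improvement step to its models. Otherwise build new models.
\item (Criticality step.) This step is executed if $\vm<\ec$ and, in addition,
the models are uncertified or $\Delta_t>\mu\vm$. For
$\Delta'=\Delta_t^*,\alpha\Delta_t^*,\alpha^2\Delta_t^*,\dots$ build certified
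models on $B(x_t;\Delta')$, until $\Delta'\le\mu\vm$. Then set
$\Delta_t=\min\{\max\{\Delta',\beta\vm\},\Delta_t^*\}$.
\item Compute $x_t^+$ and $\rho_t$.
\item If $\rho_t\ge\nu_{++}$, the iteration is \emph{successful}. Set
$x_{t+1}=x_t^+$ and choose
$\Delta_{t+1}^*\in[\Delta_t,\min\{\gu\Delta_t,\Dub\}]$, taking the right
endpoint if $\Delta_t<\beta\om$.
\item If $\rho_t<\nu_{++}$ and the models are uncertified, the iteration is
\emph{model-improving}. Set $x_{t+1}=x_t$ and $\Delta_{t+1}^*=\Delta_t$.
\item If $\rho_t<\nu_{++}$ and the models are certified, the iteration is
\emph{shrinking}. Set $x_{t+1}=x_t^+$ if $\rho_t\ge\nu_+$ and $x_{t+1}=x_t$
otherwise. Choose $\Delta_{t+1}^*\in[\gdd\Delta_t,\gd\Delta_t]$.
\end{enumerate}
\end{algorithm}

We have excluded the value $\gu=1$, which \cite{BP} permits; the experiments
there use $\gu=2$. By \eqref{eq:acc}, a pass of the loop in Step~2 that does
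not end the loop implies
\begin{equation}\label{eq:pass}
  \varpi(x_t)\le(\kappa+1/\mu)\Delta'.
\end{equation}
So an infinite loop means that $x_t$ is critical. We then regard the run as
finished, and statements about $\Delta_t$ refer to the completed iterations.

\section{Chains of Nearly Critical Points}\label{sec:chains}

\begin{definition}
Let $h>0$. Vectors $y^1,\dots,y^N\in\R^k$ form an \emph{$h$-chain} if, in a
suitable order, $y^{i+1}\ge y^i+h\mathbf 1$ for all $i$. Points form an
\emph{$h$-chain for $f$} if their values under $f$ do.
\end{definition}

Keeping every $j$-th member of an $h$-chain gives a $jh$-chain. We refer to
this as \emph{thinning}.

Fix $R\ge1$ and put $D=\X\cap[-R,R]^n$. If $\X$ is compact, we take $R$ so
large that $D=\X$. For real $p\ge2$ let $\bar p=\lceil p\rceil-1$. We say that
$f$ has \emph{smoothness $p$} if it is $\bar p$ times continuously
differentiable near $D$ and its derivatives of order $\bar p$ are H\"older
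continuous on $D$ with exponent $p-\bar p$ and a constant $L_p$. For integer
$p$, every $C^p$ map qualifies. Since $D$ is convex, for every cube $Q$ of side
$r$ the Taylor polynomial $P$ of degree $\bar p$ at a point of $Q\cap D$
satisfies
\begin{equation}\label{eq:taylor}
  |f_\ell-P_\ell|\le Cr^p,\qquad
  \norm{\nabla f_\ell-\nabla P_\ell}_1\le Cr^{p-1}\qquad\text{on }Q\cap D.
\end{equation}

\begin{assumption}\label{as:q}
One of the following cases holds, and the exponent $q$ is defined accordingly.
\begin{enumerate}
\item[(a)] $\X$ is a polytope or $\R^n$, $f$ has smoothness $p$, and
$q=1+\frac{n-1}{p-1}$.
\item[(b)] $\X$ is a polytope or $\R^n$, $f$ is polynomial, and $q=1$.
\item[(c)] $\X$ is compact, convex and semialgebraic, $f$ has smoothness $p$,
and $q=\frac32+\frac{n}{2(p-1)}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:sard}
Suppose Assumptions~\ref{as:f} and~\ref{as:q} hold. There is a constant $C$
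such that, for $0<\eps\le1$ and $0<h\le\eps^2$, every $h$-chain for $f$ in
$\{x\in D:\omega(x)\le\eps\}$ has at most $C\eps^{2-q}/h$ elements.

In cases \textup{(a)} and \textup{(b)}, $C$ depends only on $n$, $k$, $R$, the
number of inequalities defining $\X$, and on $p,L_p$ or the degree,
respectively.
\end{theorem}

The proof is given after two lemmata.

\subsection{Chains in Semialgebraic Sets}

We use standard facts about semialgebraic sets over a real closed field
\cite{BCR,vdDbook}: quantifier elimination, transfer of first-order statements,
semialgebraic choice, the mean value theorem, and the fact that semialgebraic
functions of one variable are piecewise $C^1$ and monotone.

One further result is needed. Let $\K$ be an ultrapower of $\R$ with respect to
a nonprincipal ultrafilter on a countable set. It is a real closed field. An
element is \emph{finite} if its absolute value is at most some natural number,
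and \emph{infinite} otherwise. Let $\mathbb G$ be the quotient of the
multiplicative group $\K_{>0}$ by the subgroup of those $\tau$ for which $\tau$
and $1/\tau$ are finite. Written additively, $\mathbb G$ is a divisible ordered
abelian group. The quotient map $\val\colon\K_{>0}\to\mathbb G$ is
nondecreasing, and $\val\tau>0$ exactly when $\tau$ is infinite. We apply
$\val$ to vectors componentwise. The following holds for every real closed
field with a nontrivial convex valuation \cite{AGS}; see also \cite{vdD}.
\begin{itemize}
\item[(V)] If $S\subseteq\K_{>0}^j$ is semialgebraic, then $\val S$ is
semilinear. That is, it is a finite union of sets, each defined by finitely
many conditions $\ip{a}{w}=g$ or $\ip{a}{w}<g$ with $a\in\mathbb Z^j$ and
$g\in\mathbb G$.
\end{itemize}

\begin{lemma}\label{le:chain}
Let $(\Gamma_\pi)_\pi$ be a semialgebraic family of subsets of
$\R^k\times\R_{>0}^J$. Suppose that every $C^1$ curve $(y,z)$ from an open
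interval into some $\Gamma_\pi$ satisfies
\begin{equation}\label{eq:curve}
  \min_\ell y_\ell'\le\sum_{j=1}^J\frac{|z_j'|}{z_j}.
\end{equation}
Then the $1$-chains in the projection of $\Gamma_\pi$ to $\R^k$ have length
bounded independently of $\pi$.
\end{lemma}

\begin{proof}
Assume that there are arbitrarily long $1$-chains. We construct a curve over
$\K$ that violates \eqref{eq:curve}.

\emph{Step 1: geometric growth.} We use a Ramsey argument of the kind employed
by Bukh and Matou\v sek \cite{BM}. Given a chain, color each triple $i<i'<i''$
by the set of indices $\ell$ with
$y_\ell^{i''}-y_\ell^{i'}\ge y_\ell^{i'}-y_\ell^{i}$. By Ramsey's theorem there
are arbitrarily long chains in which all triples have the same color. If $\ell$
belongs to that color, let $\sigma_\ell=1$ and let $o_\ell$ be the first value
of $y_\ell$. Otherwise let $\sigma_\ell=-1$ and let $o_\ell$ be the last value.
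Put
\[
  u_\ell=\sigma_\ell(y_\ell-o_\ell).
\]
From one member to the next, $u_\ell$ at least doubles in the first case and at
least halves in the second.

Let $M\in\mathbb N$. After discarding $M$ members at each end of a sufficiently
long chain and thinning, we obtain $M$ points in one set $\Gamma_\pi$ with
\[
  u_\ell^i\ge M,\qquad (u_\ell^{i+1}/u_\ell^i)^{\sigma_\ell}\ge M
  \qquad\text{for all }i,\ell.
\]
One sign vector $\sigma$ occurs for infinitely many $M$. Take the ultrapower
$\K$ over these $M$, and let $\pi$ and $o$ now denote the classes of the
corresponding sequences. The set
\[
  S=\bigl\{(u,z)\in\K_{>0}^{k+J}:
  \bigl((o_\ell+\sigma_\ell u_\ell)_\ell,z\bigr)\in\Gamma_\pi(\K)\bigr\}
\]
is semialgebraic, and $\val S$ contains an infinite sequence $w^1,w^2,\dots$
with
\[
  w_\ell^i>0,\qquad \sigma_\ell(w_\ell^{i+1}-w_\ell^i)>0\qquad(\ell\le k).
\]

\emph{Step 2: a curve that follows monomials.} Two members $w=w^i$ and
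$w^{i'}$, $i<i'$, lie in the same piece $W$ of the decomposition in (V). Their
difference solves the homogeneous equations of $W$ together with the
inequalities $\sigma_\ell v_\ell>0$, $\ell\le k$. This homogeneous system has
integer coefficients. By Fourier--Motzkin elimination it has a rational
solution, and hence a solution $v\in\mathbb Z^{k+J}$.

The remaining conditions defining $W$ are strict and $\mathbb G$ is divisible.
So there is $g>0$ in $\mathbb G$ such that, for $0\le s\le g$, the point $w+sv$
lies in $W$ and its first $k$ coordinates are positive. Choose $T\in\K$ with
$\val T=g$ and $b\in S$ with $\val b=w$. For each $\tau\in[1,T]$ there is then
$\xi\in S$ with $\val\xi_j=\val(b_j\tau^{v_j})$ for all $j$.

Consider the set of all $\Lambda\ge1$ in $\K$ such that for every
$\tau\in[1,T]$ some $\xi\in S$ satisfies
\begin{equation}\label{eq:track}
  \Lambda^{-1}b_j\tau^{v_j}\le\xi_j\le\Lambda b_j\tau^{v_j}
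  \qquad(j=1,\dots,k+J).
\end{equation}
This set is upward closed and contains all positive infinite elements. It is
semialgebraic, so it has an infimum in $\K$. The infimum is finite, since half
of an infinite element is infinite. We may therefore fix
$\Lambda\in\mathbb N$. Semialgebraic choice gives a semialgebraic curve
$\xi(\tau)=(u(\tau),z(\tau))\in S$, $\tau\in[1,T]$, satisfying
\eqref{eq:track}. All $u_\ell(\tau)$ are infinite. Put
$y_\ell(\tau)=o_\ell+\sigma_\ell u_\ell(\tau)$.

\emph{Step 3: the contradiction.} Cut $[1,T]$ at finitely many points so that
on each open subinterval the curve is $C^1$, each $z_j$ is monotone, and one
fixed index attains $\min_\ell y_\ell'$. Inequality \eqref{eq:curve} holds on
these subintervals by transfer, because it is a first-order statement for the
curves defined by any one formula with parameters.

As $T$ is infinite, the endpoints of some subinterval have an infinite ratio.
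That subinterval contains an interval $[\tau_0,\tau_1]$ with
$\tau_1=2\Lambda^2\tau_0$. Let $\ell$ be its minimizing index, and let
$\underline z_j$ and $\overline z_j$ be the minimum and maximum of $z_j$ on
$[\tau_0,\tau_1]$. By \eqref{eq:track}, each ratio
$\overline z_j/\underline z_j$ is finite. We have
$y_\ell'\le\sum_j|z_j'|/\underline z_j$, so monotonicity and the mean value
theorem give the finite upper bound
\[
  y_\ell(\tau_1)-y_\ell(\tau_0)\le
  \sum_j(\overline z_j-\underline z_j)/\underline z_j .
\]
On the other hand, $\sigma_\ell v_\ell\ge1$ and \eqref{eq:track} imply
$(u_\ell(\tau_1)/u_\ell(\tau_0))^{\sigma_\ell}\ge2$. Thus
$y_\ell(\tau_1)-y_\ell(\tau_0)\ge\min\{u_\ell(\tau_0),u_\ell(\tau_1)\}$, which
is positive and infinite. This is a contradiction.
\end{proof}

The logarithmic derivatives in \eqref{eq:curve} allow us to treat linear
constraints.

\begin{lemma}\label{le:poly}
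Let $P\colon\R^n\to\R^k$ be polynomial, let
$Y=\{x:b_j(x)\ge0,\ j=1,\dots,J\}$ with affine functions $b_j$, and let
$\eta>0$. The length of an $\eta$-chain for $P$ in
\[
  Z=\{x\in Y\cap[0,1]^n:\omega^{P,Y}(x)\le\eta\}
\]
is bounded in terms of $n$, $k$, $J$ and the degree of $P$ alone.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,J\}$ let $Z_I$ be the set of $x\in Z$ with $b_j(x)>0$
exactly for $j\in I$. It suffices to bound the chains in each $Z_I$. Let
$\Gamma$ be the image of $Z_I$ under
\[
  y=P(x)/\eta,\qquad
  z=\bigl((1+x_1)^2,\dots,(1+x_n)^2,\ (b_j(x))_{j\in I}\bigr).
\]
By quantifier elimination these sets form a semialgebraic family, whose
parameters are $\eta$ and the coefficients of $P$ and of the $b_j$.

A $C^1$ curve in $\Gamma$ comes from a $C^1$ curve $x(\tau)$ in $Z_I$. At a
given $\tau$, let $E$ be the right-hand side of \eqref{eq:curve}. Then
$\norm{x'}\le E$, and $|(b_j\circ x)'|\le E\,b_j(x)$ for all $j$, where both
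sides vanish if $j\notin I$. If $E=0$, then $y'=0$. If $E>0$, the vector
$d=-x'/E$ satisfies $\norm d\le1$ and $x+d\in Y$. Hence
\[
  \eta\ge\omega^{P,Y}(x)\ge\min_\ell\ip{\nabla P_\ell(x)}{x'}/E
  =\eta\min_\ell y_\ell'/E .
\]
So \eqref{eq:curve} holds and Lemma~\ref{le:chain} applies.
\end{proof}

\subsection{Chains for Smooth Objectives}

\begin{proof}[Proof of Theorem~\ref{th:sard}]
In case (b), cover $D$ by unit cubes, apply Lemma~\ref{le:poly} with
$\eta=\eps$ in each, and thin. This gives at most
$C\lceil\eps/h\rceil\le2C\eps/h$ points.

\emph{Case (a).} We use cubes whose size depends on the distance to the
boundary. Write $\X=\{x:b_j(x)\ge0\}$ with $\norm{\nabla b_j}_1=1$, and put
$\delta(x)=\min\{1,\min_jb_j(x)\}$. For $\X=\R^n$ let $\delta=1$. Every $d$
with $\norm d\le\delta(x)$ is admissible for $\omega(x)$. With the convention
$r/0=\infty$, it follows that
\begin{equation}\label{eq:local}
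  \omega_r(x)\le\omega(x)\min\{1,r/\delta(x)\}\qquad(0<r\le1).
\end{equation}
To each point $x$ of the chain assign the smallest $r\in\{1,\frac12,\frac14,\dots\}$
with
\begin{equation}\label{eq:assign}
  \eps\min\{1,r/\delta(x)\}\le r^p .
\end{equation}
The value $r=1$ satisfies \eqref{eq:assign}, and every solution has
$r\ge\eps^{1/(p-1)}$, so a smallest one exists. In particular
$r^p\ge\eps^2\ge h$. By \eqref{eq:local}, $\omega_r(x)\le r^p$. Since $r/2$
violates \eqref{eq:assign}, we also have
\begin{equation}\label{eq:layer}
  \max\{r,\delta(x)\}\le\lambda:=2^p\eps r^{1-p}.
\end{equation}

Fix $r$ and a grid of cubes of side $r$. At most $C\lambda r^{-n}$ of these
cubes contain points to which $r$ is assigned. This is clear if $\lambda\ge1$.
If $\lambda<1$, then by \eqref{eq:layer} each such cube lies in one of the sets
$\{|b_j|\le2\lambda\}\cap[-R-1,R+1]^n$, whose volume is at most $C\lambda$.

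Let $Q=\xi+r[0,1]^n$ be such a cube and take $P$ from \eqref{eq:taylor}. Put
$\hat P(\zeta)=P(\xi+r\zeta)$ and $Y=(\X-\xi)/r$. Each point $x=\xi+r\zeta$ of
$Q$ to which $r$ is assigned satisfies
\[
  \omega^{\hat P,Y}(\zeta)\le\omega_r(x)+Cr^p\le\eta,\qquad
  \norm{f(x)-\hat P(\zeta)}\le\eta,\qquad\text{where }\eta=(1+C)r^p.
\]
Keeping every $\lceil3\eta/h\rceil$-th of these points yields an $\eta$-chain
for $\hat P$. By Lemma~\ref{le:poly}, $Q$ contains at most
$C\lceil3\eta/h\rceil\le Cr^p/h$ of them. So $r$ is assigned to at most
\[
  C\lambda r^{-n}\cdot r^p/h=C\eps r^{1-n}/h
\]
points. Because $n\ge2$, the sum over the dyadic $r\ge\eps^{1/(p-1)}$ is
geometric. It is at most $C\eps^{1-(n-1)/(p-1)}/h=C\eps^{2-q}/h$.

\emph{Case (c).} Let $x$ belong to the chain. By the minimax theorem, some
convex combination $g$ of the gradients $\nabla f_\ell(x)$ satisfies
$-\ip gd\le\eps\max\{1,\norm d\}$ for all $d\in\X-x$. Let $\bar x$ be the
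Euclidean projection of $x-g$ onto $\X$. Then
$\norm{\bar x-x}_2^2\le-\ip{g}{\bar x-x}$, whence
$\norm{\bar x-x}_2\le\sqrt\eps$. Moreover, $-\ip gd\le\ip{\bar x-x}{d}$ for
every $d$ in the tangent cone $T_\X(\bar x)$.

Cover $\X$ by $Cr^{-n}$ cubes of side $r=\eps^{1/(2(p-1))}$. Fix one of them,
with Taylor polynomial $P$. If it contains $\bar x$, then \eqref{eq:taylor} and
the Lipschitz continuity of $f$ and $\nabla f_\ell$ on $\X$ give, with
$\eta=C\sqrt\eps$, both $\norm{f(x)-P(\bar x)}\le\eta$ and
\begin{equation}\label{eq:tangent}
  \min_\ell\bigl(-\ip{\nabla P_\ell(\bar x)}{d}\bigr)\le\eta\norm d
  \qquad\text{for all }d\in T_\X(\bar x).
\end{equation}
Map the set of all $\bar x\in\X$ satisfying \eqref{eq:tangent} by
$y=P(\bar x)/(3R\eta)$ and $z=\bar x+2R\mathbf 1$. The images form a
semialgebraic family with parameters $P$ and $\eta$. A $C^1$ curve
$\bar x(\tau)$ in $\X$ has $-\bar x'\in T_\X(\bar x)$, and $R\le z_j\le3R$. So
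\eqref{eq:tangent} implies \eqref{eq:curve}. By Lemma~\ref{le:chain} and
thinning, at most $C\lceil(3R+2)\eta/h\rceil\le C\sqrt\eps/h$ points $x$ of the
chain have $\bar x$ in the fixed cube. Summing over the cubes gives
$C\sqrt\eps\,r^{-n}/h=C\eps^{2-q}/h$.
\end{proof}

\section{Convergence}\label{sec:conv}

\subsection{Preliminary Estimates}

Assumptions~\ref{as:f}--\ref{as:s} are in force throughout this section. The
quantities $\Delta_t$, $\om$ and $\vm$ are taken after the criticality step.
The first lemma collects estimates that are standard for this type of
algorithm \cite{CSV,BP}.

\begin{lemma}\label{le:basic}
There are $c_1,c_2,c_3>0$, depending only on the parameters of
Algorithm~\ref{alg} and on $\kappa,\kappa_{\mathrm{sd}},H$, such that the
following hold for either test.
\begin{enumerate}
\item[(i)] Either $\vm\ge\ec$, or the models are certified and
$\Delta_t\le\mu\vm$.
\item[(ii)] Every predicted decrease is at least $c_1\vm\Delta_t>0$.
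\item[(iii)] The values $\Phi(x_t)$ never increase, and they drop by at least
$c_2\Delta_t^2$ in a successful iteration. With the strict test the same is
true for every $f_\ell$.
\item[(iv)] In a shrinking iteration, $\varpi(x_t)\le c_3\Delta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from Step~2 and $\beta<\mu$. It implies
$\vm\ge c\Delta_t$ with $c=\min\{1/\mu,\ec/\Dub\}$. This gives (ii) with
$c_1=\kappa_{\mathrm{sd}}\min\{c/H,1\}$, and then (iii) with
$c_2=\nu_{++}c_1c$. In a shrinking iteration, actual and predicted decreases
differ by at most $2\kappa\Delta_t^2$. Thus
$1-\nu_{++}<1-\rho_t\le2\kappa\Delta_t/(c_1\vm)$, and (iv) follows from
\eqref{eq:acc}.
\end{proof}

Next we show that the radius dominates the true criticality measure along the
whole run.

\begin{lemma}\label{le:radius}
There is $K\ge1$ with $\varpi(x_t)\le K\Delta_t$ for all $t$.
\end{lemma}

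\begin{proof}
Let
\[
  K_0=\max\Bigl\{1,\,c_3,\,\kappa+\frac1\beta,\,\frac1{\beta\ec},\,\frac{\gu}{\Dub}\Bigr\},
  \qquad
  K=\max\Bigl\{\frac1{\Delta_0^*},\,\frac{L_\omega}{\gu-1},\,\frac{K_0+L_\omega}{\gdd}\Bigr\}.
\]
We first note that
\begin{equation}\label{eq:beta}
  \Delta_t\ge\beta\vm\quad\Longrightarrow\quad\varpi(x_t)\le K_0\Delta_t .
\end{equation}
For certified models this follows from \eqref{eq:acc}. For uncertified models
Lemma~\ref{le:basic}(i) gives $\Delta_t\ge\beta\ec$, and $\varpi\le1$.

Suppose that $\varpi(x_t)\le K\Delta_t^*$, which is true for $t=0$. After
Step~2 we have $\Delta_t=\Delta_t^*$ or $\Delta_t\ge\beta\vm$, so
$\varpi(x_t)\le K\Delta_t$. It remains to prove
$\varpi(x_{t+1})\le K\Delta_{t+1}^*$. This is immediate for a model-improving
iteration. If $\Delta_{t+1}^*=\gu\Delta_t$, then
\[
  \varpi(x_{t+1})\le(K+L_\omega)\Delta_t\le K\Delta_{t+1}^* .
\]
In the remaining cases the iteration is shrinking, or $\gu\Delta_t>\Dub$, or
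$\Delta_t\ge\beta\om\ge\beta\vm$. Each of these implies
$\varpi(x_t)\le K_0\Delta_t$, by Lemma~\ref{le:basic}(iv), by $\varpi\le1$, and
by \eqref{eq:beta}, respectively. Hence
$\varpi(x_{t+1})\le(K_0+L_\omega)\Delta_t\le K\gdd\Delta_t\le K\Delta_{t+1}^*$.
\end{proof}

\subsection{Convergence Rates for Algorithm~\ref{alg}}

We can now prove the main result. Its first part is a summable form of the
familiar $\eps^{-2}$ bound. Its second part lowers the exponent.

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:f}--\ref{as:s} hold.
\begin{enumerate}
\item With either test, $\sum_t\varpi(x_t)^2\le C$. In particular,
$N(\eps)\le C\eps^{-2}$.
\item If the strict test is used, the iterates lie in $D$, and
Assumption~\ref{as:q} holds, then
\[
  N(\eps)\le C\eps^{-q}\qquad\text{for all }\eps>0 .
\]
\end{enumerate}
The constants depend only on the parameters of the algorithm, on
$\kappa,M_0,\kappa_{\mathrm{sd}},H,L_\omega$, on an upper bound for
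$\Phi(x_0)-\inf_\X\Phi$, and in the second part on $q$ and the constant of
Theorem~\ref{th:sard}.
\end{theorem}

\begin{proof}
Let $\mathcal S$ consist of the successful indices and of the index $-1$, with
$\Delta_{-1}=\Dub$. For $t\ge0$ let $t'$ be the largest element of $\mathcal S$
below $t$. The radius does not grow between $t'+1$ and $t$, and among any
$M_0+1$ consecutive unsuccessful iterations one is shrinking. With
$\vartheta=\gd^{1/(M_0+1)}<1$ we obtain
\begin{equation}\label{eq:decay}
  \Delta_t\le C\vartheta^{\,t-t'}\Delta_{t'} .
\end{equation}
Lemma~\ref{le:basic}(iii) gives $\sum_{t\in\mathcal S}\Delta_t^2\le C$. By
\eqref{eq:decay} the sum over all $t$ is bounded too, and
Lemma~\ref{le:radius} proves the first part.

For the second part we claim that
\begin{equation}\label{eq:succ}
  \#\{t\in\mathcal S:\Delta_t>\eta\}\le C\eta^{-q}\qquad\text{for all }\eta>0 .
\end{equation}
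For $\eta\ge1/(2K)$ this holds because the left-hand side is at most
$4K^2\sum_{t\in\mathcal S}\Delta_t^2$ and vanishes for $\eta\ge\Dub$. For
$\eta<1/(2K)$, consider the successful iterations with
$\eta<\Delta_t\le2\eta$. Lemma~\ref{le:radius} gives
$\varpi(x_t)\le2K\eta<1$, and so $\omega(x_t)\le2K\eta$. By
Lemma~\ref{le:basic}(iii) these iterates form an $h$-chain for $f$ with
$h=\min\{c_2,1\}\eta^2$. Theorem~\ref{th:sard}, applied at the level $2K\eta$,
bounds their number by $C\eta^{-q}$. Summing over $\eta,2\eta,4\eta,\dots$
proves \eqref{eq:succ}.

Finally, $\varpi(x_t)>\eps$ implies $\Delta_t>\eps/K$. Sort these indices by
$i=t-t'$ and use \eqref{eq:decay} and \eqref{eq:succ}:
\[
  N(\eps)\le\sum_{i\ge1}\#\{t'\in\mathcal S:\Delta_{t'}>c\,\vartheta^{-i}\eps\}
  \le C\eps^{-q}\sum_{i\ge1}\vartheta^{iq}. \qedhere
\]
\end{proof}

\begin{corollary}
In the situation of the second part of Theorem~\ref{th:main}, the following
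hold.
\begin{enumerate}
\item We have $\sum_t\varpi(x_t)^s<\infty$ for all $s>q$. If $f$ is $C^\infty$
and $\X$ is a polytope or $\R^n$, this is true for all $s>1$.
\item An iterate with $\varpi(x_t)\le\eps\le1$ is reached after $O(\eps^{-q})$
trial points, model constructions and improvement steps, including those in the
criticality step.
\end{enumerate}
\end{corollary}

\begin{proof}
The sum is at most $\sum_{i\ge0}2^{-is}N(2^{-i-1})$, and for $C^\infty$ maps
$p$ is arbitrary. This proves the first statement.

Suppose that the loop in Step~2 of iteration $t$ makes $j\ge2$ passes. By
\eqref{eq:pass}, $\varpi(x_t)\le C\alpha^j\Delta_t^*$. The final models are
certified with radius $\alpha^{j-1}\Delta_t^*$, so $\vm$ and $\Delta_t$ are at
most $C\alpha^j\Delta_t^*$ as well. Thus $j\le C+C\log(\Delta_t^*/\Delta_t)$.
Sum this over the $T\le N(\eps)$ iterations before the first $\eps$-critical
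iterate. Since $\Delta_{t+1}^*\le\gu\Delta_t$ and $\Delta_{T-1}>\eps/K$, the sum
telescopes to $O(T+\log(2/\eps))$.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}

In this section the parameters of Algorithm~\ref{alg} and the constants
$\kappa_{\mathrm{sd}},H$ are arbitrary but fixed. The surrogates are the
first-order Taylor models at $x_t$. They are fully linear and always count as
certified, and $\vm=\varpi(x_t)$.

\subsection{The Exponent Is Optimal}

The exponent $1$ for polynomials is attained by $f_\ell(x)=2\eps\ip{e_1}{x}$ on
$[-3,3]^n$, started at the origin. For small $\eps$, Lemma~\ref{le:basic}(i)
limits the steps to length $2\mu\eps$, and $\varpi=2\eps$ on $[-2,2]^n$.

For finite smoothness we build a long, gently sloping valley. It follows a
finite version of the kind of arc that Whitney \cite{Whi} used for a function
that is not constant on a connected set of critical points. The arc is provided
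by the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{le:path}
Let $p\ge2$. For every $j\ge1$ there is a self-avoiding path along the edges of
$\mathbb Z^n$, with at least $3^j-1$ edges, such that the number of edges
between any two of its vertices $\zeta,\zeta'$ is at most
$C\norm{\zeta-\zeta'}^p$. The path lies in $[0,w_j]^n$, where $w_j=C3^{j/n}$ if
$p>n$, $w_j=Cj3^{j/n}$ if $p=n$, and $w_j=C3^{j/p}$ if $p<n$. Here $C$ depends
only on $n$ and $p$.
\end{lemma}

\begin{theorem}\label{th:lower}
Let $n\ge2$, $k\ge1$, $p\ge2$ and $\X=[-3,3]^n$. There is $c>0$ such that for
every small $\eps>0$ one can find $x_0$ and $f$ with the following properties.
The derivatives of $f$ up to order $\bar p$ are bounded by $1$, and $L_p\le1$.
Every run with Taylor models that obeys Assumption~\ref{as:s} has
$\varpi(x_t)>\eps$ for all
\[
  t\le c\cdot\begin{cases}
  \eps^{-1-(n-1)/(p-1)}&\text{if }p>n,\\
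  \eps^{-2}\log^{-n}(1/\eps)&\text{if }p=n,\\
  \eps^{-2}&\text{if }p<n.
  \end{cases}
\]
\end{theorem}

\begin{proof}
All objectives will equal one function $\varphi$, so the two tests coincide.

\emph{The valley.} Enlarge the path of Lemma~\ref{le:path} by the factor $10$.
Round each corner, within distance $1$ of its vertex, by a copy of one fixed
$C^\infty$ arc. Call the resulting curve $\mathcal C$. Its length $\Lambda$ is
at least $c3^j$. Prolong $\mathcal C$ at both ends by straight unit segments.
Let $u(\zeta)$ be the Euclidean distance of $\zeta$ to the prolonged curve, and
let $a(\zeta)$ be the arc length parameter of the nearest point, with
$a\in[0,\Lambda]$ on $\mathcal C$.

Only finitely many local shapes occur. So there is $u_0>0$, independent of $j$,
such that $a$ and $u^2$ are smooth within distance $3u_0$ of $\mathcal C$.
Their derivatives of each positive order are bounded there independently of
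$j$, and
\[
  \tfrac12\le\norm{\nabla a}_2\le2,\qquad
  \ip{\nabla a}{\nabla u^2}=0,\qquad \norm{\nabla u^2}_2=2u .
\]
Let $\mathcal T$ be the set of points within distance $u_0$ of $\mathcal C$.
With $c_1$ from Lemma~\ref{le:basic}, put
\[
  \theta=c_1/\sqrt n,\qquad A=4/(\theta u_0),\qquad F=-a+Au^2 .
\]
On $\mathcal T$ we have $\max\{\frac12,2Au\}\le\norm{\nabla F}_2\le C$.

\emph{The objective.} For $\zeta,\zeta'\in\mathcal T$, the Taylor polynomial
$P_\zeta$ of $F$ of degree $\bar p$ at $\zeta$ satisfies
\begin{equation}\label{eq:jet}
  |\partial^\iota(F-P_\zeta)(\zeta')|\le C\norm{\zeta-\zeta'}_2^{\,p-|\iota|}
  \qquad(|\iota|\le\bar p).
\end{equation}
For $\norm{\zeta-\zeta'}_2\le u_0$ this is Taylor's theorem. For larger
distances, Lemma~\ref{le:path} gives
$|F(\zeta)-F(\zeta')|\le C\norm{\zeta-\zeta'}_2^p$, and all other terms involve
only the bounded derivatives of positive order.

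Let $c_0>0$ be a small constant and define $r$ by $c_0r^{p-1}=4\eps$. Choose
the largest $j$ with $10rw_j\le1$. On $r\mathcal T\subseteq[-1,2]^n$ consider
the function
\[
  \varphi(x)=c_0r^pF(x/r)
\]
together with its derivatives up to order $\bar p$. All of them are bounded by
$Cc_0$; for the values this uses $\Lambda\le Cw_j^p$. They satisfy
\eqref{eq:jet} with the constant $Cc_0$. Whitney's extension theorem
\cite[Chapter~VI, Theorem~4]{Stein} extends such data from a closed set to
$\R^n$, and it enlarges the bounds on the derivatives and the H\"older constant
by a factor that depends only on $n$ and $p$. For small $c_0$ the extension
therefore obeys the bounds in the statement.

\emph{The run.} Put $\zeta_t=x_t/r$ and let $\zeta_0$ be the midpoint of
$\mathcal C$. Suppose that $\zeta_t\in\mathcal T$. Then
$\omega(x_t)=\norm{\nabla\varphi(x_t)}_1\in[2\eps,C\eps]$. For small $\eps$ this
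is below $\min\{1,\ec\}$. By Lemma~\ref{le:basic}(i) and (ii), the scaled step
$d=(x_t^+-x_t)/r$ satisfies
\[
  \norm d_2\le C\eps/r\le Cc_0r^{p-2}\le Cc_0,\qquad
  \ip{\nabla F(\zeta_t)}{d}\le-\theta\norm{\nabla F(\zeta_t)}_2\norm d_2 .
\]
If $u(\zeta_t)\le u_0/2$, then $u(\zeta_t+d)\le u_0$ for small $c_0$. If
$u(\zeta_t)>u_0/2$, then
\[
  A\ip{\nabla u^2}{d}=\ip{\nabla F}{d}+\ip{\nabla a}{d}
  \le(2-\theta Au_0)\norm d_2=-2\norm d_2
\]
at $\zeta_t$. As the Hessian of $u^2$ is bounded,
$u(\zeta_t+d)\le u(\zeta_t)$ for small $c_0$.

Thus, whichever steps are accepted, the points $\zeta_t$ stay in $\mathcal T$
until $a(\zeta_t)$ leaves $[0,\Lambda]$. One iteration changes $a$ by at most
$Cr^{p-2}$, so this takes at least $c3^jr^{2-p}$ iterations. By the choice of
$j$, the number $3^j$ is at least $cr^{-n}$, $c(r\log(1/r))^{-n}$ or $cr^{-p}$
in the three cases. Substituting $r=(4\eps/c_0)^{1/(p-1)}$ finishes the proof.
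\end{proof}

\subsection{The Max Test Does Not Profit from Smoothness}

With the max test the iterates need not form chains, and they can zigzag along
the Pareto set. In the following example the step is the Pareto--Cauchy step of
\cite{BP}, which minimizes $\Phi_{\mathrm m}$ in the trust region along the
direction that attains $\om$. The radius is left unchanged whenever Step~4
allows it.

\begin{theorem}\label{th:max}
Let $\X=[-2,2]^2$ and
\[
  f_1(a,b)=a+4+8/\mu,\qquad f_2(a,b)=-a+2b^2/\mu .
\]
For every small $\eps>0$ there is a starting point from which this version of
Algorithm~\ref{alg}, with the max test, has $\varpi(x_t)>\eps$ for all
$t\le\alpha^2/(\mu\eps^2)$.
\end{theorem}

\begin{proof}
On $\X$ we have $m_2\le f_2\le f_1=m_1$. So $\Phi=\Phi_{\mathrm m}=f_1$ and
every iteration is successful. Let $a\in[-1,0]$, let $b\ne0$ be small, and put
$w=2|b|/\mu$. The mean of the two numbers $-\ip{\nabla f_\ell(a,b)}{d}$ is
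$-2bd_2/\mu$, which is at most $w$ for $\norm d\le1$. It follows that
$\omega(a,b)=w$, attained only at $d=(-w,-\operatorname{sign}b)$.

Choose $j$ with $\eps<w:=\alpha^j\Delta_0^*/\mu\le\eps/\alpha$, and start at
$(0,\mu w/2)$. The first criticality step ends with $\Delta_0=\mu w=2|b|$. With
this radius the step maps $(a,b)$ to $(a-\mu w^2,-b)$, so $\omega$ keeps the
value $w$. Since $\beta w<\Delta_t=\mu w$, the radius is kept and the
criticality step is not executed again. This continues as long as $a\ge-1$,
that is, for all $t\le1/(\mu w^2)$.
\end{proof}

For the same problem and the strict test, Theorem~\ref{th:main} gives
$N(\eps)\le C/\eps$ uniformly in the starting point.

\section{Conclusion}\label{sec:concl}

On polytopes, the convergence theorem of \cite{BP} now has a sharp quantitative
form. With the strict acceptance test, the worst-case exponent is
$\min\{2,1+(n-1)/(p-1)\}$ for every number of objectives, and the upper bound
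holds for every class of fully linear surrogates. With the max test the
exponent is $2$ even for convex quadratic objectives.

Two questions remain open. Lemma~\ref{le:chain} is proved by contradiction, so
it does not show how the constants grow with $n$ and $k$. We also have no
matching lower bound for curved feasible sets, where the exponent in
Assumption~\ref{as:q}(c) may not be optimal.

\appendix
\section{Construction of the Lattice Path}\label{app}

\begin{proof}[Proof of Lemma~\ref{le:path}]
We insert gaps into Peano's construction. Let $\Pi_0=\{0\}$. Suppose that
$\Pi_j$ runs inside a box, possibly degenerate, from the corner $0$ to the
opposite corner. Let $e$ be the unit vector with index $1+(j\bmod n)$, and let
$g_j=\lceil3^{j/p}\rceil$. Place three copies of the box in a row in the
direction $e$, separated by gaps of width $g_j$. The outer boxes carry
translates of $\Pi_j$. The middle box carries $\Pi_j$ reflected in all
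coordinates other than that of $e$. The end of one copy and the start of the
next differ by $g_je$, and we join them by a straight \emph{bridge}. This
defines the self-avoiding path $\Pi_{j+1}$.

The lengths obey $l_0=0$ and $l_{j+1}=3l_j+2g_j$, so $3^j-1\le l_j\le C3^j$.
Each side of the box is tripled once in $n$ stages. Hence it is at most
\[
  \sum_{i<j}2g_i3^{(j-i)/n}\le4\cdot3^{j/n}\sum_{i<j}3^{i(1/p-1/n)}\le w_j .
\]

We first prove the distance estimate for $\zeta'=0$. The path $\Pi_j$ begins
with $\Pi_i$ for each $i<j$. Let $\zeta\in\Pi_{i+1}\setminus\Pi_i$. If $i=0$,
then $\norm\zeta\ge1$. If $i\ge1$ and $\zeta$ is on the first bridge, then
$\zeta$ is componentwise at least the endpoint of $\Pi_i$, so
$\norm\zeta\ge g_{i-1}$. If $\zeta$ is beyond that bridge, then
$\norm\zeta\ge g_i$. In all cases $\norm\zeta^p\ge3^{i-1}\ge c\,l_{i+1}$, as
required. The point reflection in the center of the box reverses $\Pi_j$, so
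the same estimate holds from the other endpoint.

Now let $\zeta\ne\zeta'$ be arbitrary vertices, and take the smallest copy of
some $\Pi_{i+1}$ that contains both. If the subpath between them contains a
whole bridge of this copy, then $\norm{\zeta-\zeta'}\ge g_i$, while the subpath
has length at most $l_{i+1}\le Cg_i^p$. Otherwise the subpath consists of
pieces of bridges, of total length at most $\norm{\zeta-\zeta'}$, and of at
most one piece of a copy of $\Pi_i$. That piece begins at an endpoint of its
copy. Because bridges leave the boxes in the outward direction, the two ends of
the piece are at distance at most $\norm{\zeta-\zeta'}$. By the previous
paragraph its length is at most $C\norm{\zeta-\zeta'}^p$. Since
$\norm{\zeta-\zeta'}\ge1$, the estimate follows.
\end{proof}

\end{document}
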